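# Embeddings Add, Fingerprints Multiply: What Feature Dimension Buys a Stateful Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

A stateful defense flags a query whose features resemble those of an earlier one. Some defenses threshold the distance between real embeddings, and others count the hashes that two fingerprints share. We ask how small the false positive rate can be when the feature extractor is arbitrary and only the number $y$ of features is limited.

Let natural queries be Gaussian, with a standard deviation $\kappa$ times that of the attacker's perturbation, and fix the detection rate. For norm thresholds, we show that the best false positive exponent is $y\log\kappa+\Theta(\kappa^2)\pm O(y)$. In Euclidean space, a linear projection combined with one hash is optimal, up to $O(y)$ in the exponent and a small change in the detection rate. For fingerprints, the best exponent is $\Theta(y\kappa^2)$. Finally, against an attacker who rescales its queries, no comparison rule of VC dimension $v$ has an exponent above $\tilde O(v^2\kappa^2)$. This extends the lower bound for locality-sensitive hashing from equality tests to every rule of bounded VC dimension. None of our bounds assumes continuity or depends on the input dimension.

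## 1 Introduction

Query-based attacks learn about a classifier by probing it at many nearby inputs [Ilyas et al., 2018]. Stateful defenses store the features of past queries and raise an alarm when a new query matches one of them. Chen et al. [2020] compare learned embeddings in Euclidean distance, while Blacklight [Li et al., 2022] and PIHA [Choi et al., 2023] count agreements between discrete symbols.

Hooda et al. [2023] formalized the trade-off between the detection rate $\alpha^{det}$ and the false positive rate $\alpha^{fp}$ of such a defense. They bound it for extractors $H:\mathbb R^d\to\mathbb R^y$ in terms of the ratio of the upper and lower Lipschitz constants of $H$. The feature dimension $y$ does not enter their bound, and a finite ratio forces $y\ge d$. This leaves open what a compressing extractor can achieve, and whether embeddings or fingerprints make better use of $y$ features. Counting bits gives no answer, because a single real feature can encode the whole query.

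We answer both questions. Let $\kappa$ be the ratio of the standard deviations of natural queries and attack perturbations. For a fixed detection rate and large $\kappa$, the best value of $\log(1/\alpha^{fp})$ over all measurable extractors is as follows.

| Comparison rule | Best exponent | Reference |
|---|---|---|
| Exact match of one hash (known) | $\Theta(\kappa^2)$ | Proposition 3.2 |
| Norm threshold in $\mathbb R^y$ | $y\log\kappa+\Theta(\kappa^2)\pm O(y)$ | Theorems 3.3, 4.1 |
| Overlap of $y$ hashes | $\Theta(y\kappa^2)$ | Theorem 4.2 |
| Bilinear form on $\mathbb R^y$ | at least $y^{1-o(1)}\kappa^2-y$ | Proposition 4.3 |
| Any rule of VC dimension $v$ (rescaled attack) | $O(v^2\kappa^2\log(2v\kappa))$ | Theorem 4.4 |

The impossibility results rest on two arguments. The first joins two independent queries by a chain of $O(\kappa)$ detected pairs, even when most pairs go undetected. The second repeatedly compresses a detector while barely changing its detection rate.

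## 2 Background

### 2.1 Black-box Attacks and Stateful Defenses

Finite-difference attacks submit an input $x$ together with Gaussian perturbations of it. A defense needs to match these queries with each other, while rarely matching unrelated inputs. With $N$ stored queries, a benign query has $N\alpha^{fp}$ false matches on average. The exponent $\log(1/\alpha^{fp})$ therefore measures how large a store the defense can keep.

Feng et al. [2023] and Lee et al. [2026] evade particular extractors by adapting to them. Our attacker needs no knowledge of the extractor.

### 2.2 Related Bounds

**Hashing.** For exact matching, the problem is that of locality-sensitive hashing. The order $\kappa^2$ follows from the methods of Motwani et al. [2007] and O'Donnell et al. [2014], and is attained by the partitions of Charikar et al. [1998]. Lu [2026] finds the sharp asymptotic stability of Gaussian partitions into many equal cells.

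These results concern equivalence relations, whereas closeness is not transitive. Rounding a normed feature space to a partition gives the bounds $O(y\kappa^2)$ or $O(y\log(2y)+\kappa^2)$, depending on the cell size. Neither has the correct order in general.

**Embedding dimension.** Larsen and Nelson [2017] and Bangachev et al. [2026] bound the dimension needed to preserve all distances or all margins. Jayaram [2026] separates multi-vector from single-vector embeddings for approximating similarity scores. A defense has a weaker task. It preserves no scores, needs no margin, and may miss a constant fraction of similar pairs.

**Communication.** Correlation testing has been studied under a budget of bits [Ahlswede and Csiszár, 1986; Hadar et al., 2019]. Our features have unlimited precision. VC dimension controls one-way communication for independent inputs [Kremer et al., 1999] and for inputs of bounded mutual information [Jain and Zhang, 2009]. Here the mutual information between the two queries grows with $d$.

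### 2.3 Standard Inequalities

Logarithms are natural, and $c,C>0$ denote absolute constants. Let $\gamma$ be the standard Gaussian measure, let $G\sim\gamma$, and put $T_r\phi(z)=\mathbb E\,\phi(rz+\sqrt{1-r^2}\,G)$ for $0\le r\le1$. Norms of functions are taken under $\gamma$. We use the following results.

- **(F1)** [Nelson, 1973] If $q\ge2$ and $r^2(q-1)\le1$, then $\|T_r\phi\|_q\le\|\phi\|_2$.
- **(F2)** [Borell, 1982] If $\phi\ge0$, $q<p<1$ and $r^2\le(1-p)/(1-q)$, then $\|T_r\phi\|_q\ge\|\phi\|_p$.
- **(F3)** (A consequence of the logarithmic Sobolev inequality [Gross, 1975].) Let $X\sim\gamma$ and $W=rX+\sqrt{1-r^2}\,G$, with $G$ independent of $(F,X)$. Then $I(F;W)\le r^2I(F;X)$.
- **(F4)** [Haussler, 1995] Take a family of sets of VC dimension at most $v$, a probability measure $\mu$, and $0<\epsilon\le1$. Every subfamily that is $\epsilon$-separated in the distance $\mu(F\triangle F')$ has at most $e(v+1)(2e/\epsilon)^v$ members. For $v\ge1$ this is at most $(30/\epsilon)^v$.
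- **(F5)** (Gibbs' variational inequality.) For $\phi\ge0$, we have $\mathbb E_\nu\log\phi\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu\phi$.
- **(F6)** In $\mathbb R^n$, $\mathbb P[\|G\|_2\le t\sqrt n]\le(\sqrt e\,t)^n$. This is Markov's inequality for $e^{-\|G\|_2^2/2t^2}$.

## 3 Trade-offs between Detection and False Positives

We first fix the model, then treat exact matching, and then pass to arbitrary extractors with a norm threshold.

**Natural query distribution.** Natural queries $x,x_1,x_2$ are independent samples of $\mathcal N(0,\sigma^2I_d)$.

**Attack query distribution.** Let $\delta\sim\mathcal N(0,\beta^2I_d)$ be independent of $x$, and assume throughout that $\kappa=\sigma/\beta\ge1$. Put $\theta=\arctan(1/\kappa)$, so that
$$\frac{\pi}{4\kappa}\le\theta\le\frac\pi4 .$$
The *plain* attack query is $x'=x+\delta$, as in Hooda et al. [2023]. The *rescaled* query is $x'=(x+\delta)\cos\theta$, which is distributed like a natural query. All results except Theorem 4.4 hold for both attacks.

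In both cases, $x-x'$ is a centered isotropic Gaussian with coordinate variance at most $\beta^2$. Also, $x$ and $x'$ are fixed multiples of
$$X\quad\text{and}\quad X'=X\cos\theta+V\sin\theta,$$
where $X,V\sim\gamma$ are independent. We call $(X,X')$ a *pair at angle $\theta$*. Such a pair is exchangeable.

**Rates.** A defense is a Borel set $R$ of flagged pairs. Following Hooda et al. [2023], we put
$$\alpha^{det}=\mathbb P[(x,x')\in R],\qquad \alpha^{fp}=\mathbb P[(x_1,x_2)\in R].$$
The *exponent* $\mathcal E(a)$ of a class of defenses is the supremum of $\log(1/\alpha^{fp})$ over all $d$ and all defenses in the class with $\alpha^{det}\ge a$. Extractors are arbitrary Borel maps. We write $\psi(a)=(1-a)\log(1/a)$.

### 3.1 Toy Model

A *hash* is a map $h$ from $\mathbb R^d$ to a countable set, and it flags a pair when the two values are equal. Write $\mathcal E_{\rm hash}$ for the exponent of this class. The results of this subsection are essentially known, and we record them in the form needed later. The first is the ball carving of Charikar et al. [1998], proved in Appendix A.1.

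**Lemma 3.1.** *Let $Z,Z'$ be random vectors in $\mathbb R^n$ with any joint law, and let $\Delta>0$. There is a countable Borel partition of $\mathbb R^n$, with cells of Euclidean diameter at most $2\Delta$, that separates $Z$ from $Z'$ with probability at most $\sqrt n\,\mathbb E\|Z-Z'\|_2/\Delta$.*

**Proposition 3.2.** *For every $\eta\in(0,1)$, there is a hash on $n=\lfloor\eta^2\kappa^2/49\rfloor$ coordinates with*
$$\alpha^{det}\ge1-\eta,\qquad \alpha^{fp}\le e^{-n}. \tag{1}$$
*Moreover, for every $a\in(0,1)$,*
$$c\,\kappa^2\psi(a)-1\le\mathcal E_{\rm hash}(a)\le C(1+\kappa^2\psi(a)).$$

*Proof.* If $n=0$, use a constant hash. Otherwise apply Lemma 3.1 to $(x,x')$ in $\mathbb R^n$ with $\Delta=\sigma\sqrt n/7$. The miss probability is at most $7\sqrt n/\kappa\le\eta$. By (F6),
$$\alpha^{fp}\le\mathbb P[\|x_1-x_2\|_2\le2\Delta]\le(\sqrt{2e}/7)^n\le e^{-n}.$$

For $a\ge1/2$, the lower bound follows by taking $\eta=1-a$, since $\psi(a)\le2(1-a)^2$.

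For $a<1/2$, we start from a hash with detection rate at least $3/4$ and exponent at least $\kappa^2/1568$. If $\kappa\ge28$, (1) provides one. If $\kappa<28$, the sign of one coordinate works, as it misses with probability $\theta/\pi\le1/4$. Now concatenate $\lfloor\log_{4/3}(1/a)\rfloor\ge\psi(a)$ copies on disjoint blocks of coordinates.

The upper bound is the case $\tau=0$ of Lemma 3.4 below, with the discrete metric. ∎

> **Takeaway.** One hash is worth an exponent of order $\kappa^2$, however long its output is.

### 3.2 General Analysis

Now let $H:\mathbb R^d\to\mathbb R^y$ be arbitrary, and flag a pair when $\|H(x)-H(x')\|\le\tau$. Cosine similarity is included, by normalizing $H$. Each coordinate of $H$ can hold an entire hash, so one might hope for an exponent of order $y\kappa^2$. The next theorem shows that the term $\kappa^2$ can be collected only once.

**Theorem 3.3.** *For every extractor $H:\mathbb R^d\to\mathbb R^y$, every norm on $\mathbb R^y$, and every $\tau\ge0$,*
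$$\alpha^{fp}\ \ge\ (26\kappa)^{-y}\,\big(\alpha^{det}\big)^{104\kappa^2}. \tag{2}$$
*In addition,*
$$\log(1/\alpha^{fp})\le y\log(26\kappa)+C\big(1+\kappa^2\psi(\alpha^{det})\big). \tag{3}$$

The starting point is the rotation argument of Maurey and Pisier [Pisier, 1986], in which $O(1/\theta)$ steps along a circle join two independent Gaussians. A union bound over these steps needs a miss probability of order $\theta$. An ordinary random walk can handle frequent misses, but it needs at least order $1/\theta^2$ steps, which would double the coefficient of $y\log\kappa$.

We keep the short path by refreshing a small part of the velocity at each step, as in the sampler of Horowitz [1991]. Reverse hypercontractivity then bounds from below the probability that every step is detected. Its entropic form, used in Step 2, is an instance of a known duality [Liu et al., 2018].

**Lemma 3.4.** *Let $f,g$ be Borel maps from $\mathbb R^d$ to a separable metric space. Let $(X,X')$ be a pair at any angle $\theta\in(0,\pi/4]$, and suppose that*
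$$a=\mathbb P[\operatorname{dist}(f(X),g(X'))\le\tau]>0.$$
*Put $K=4/\theta$, and let $Y\sim\gamma$ be independent of $X$. Then*
$$\mathbb P[\operatorname{dist}(f(X),f(Y))\le K\tau]\ \ge\ \max\Big\{a^{4K^2},\ e^{-C(1+K^2\psi(a))}\Big\}.$$

*Proof.* **Step 1: a short walk with independent endpoints.** Let $k$ be the least even integer with $k\theta\ge2\pi/3$. Then $k\theta<7\pi/6$, so $k\le K$ and $\cos k\theta\le-1/2$. For $r\in[0,1]$, put
$$O=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad A_r=\begin{pmatrix}1&0\\0&r\end{pmatrix}O,$$
and let these matrices act on $\mathbb R^d\times\mathbb R^d$. Starting from independent standard Gaussians $X_0,V_0,G_1,G_2,\dots$, define
$$(X_{j+1},V_{j+1})=A_r(X_j,V_j)+(0,\sqrt{1-r^2}\,G_{j+1}).$$
Every state has law $\gamma\otimes\gamma$, and $\operatorname{Cov}(X_k,X_0)=b(r)I_d$, where $b(r)=(OA_r^{k-1})_{11}$.

The matrices $A_r$ are contractions and depend on $r$ in a $1$-Lipschitz way, so $b$ is $(k-1)$-Lipschitz. Also, $b(0)=\cos^k\theta>0$ and $b(1)=\cos k\theta\le-1/2$. Fix a root $r\in(0,1)$ of $b$. Then $X_0$ and $X_k$ are independent, and
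$$1-r\ge\frac1{2(k-1)}. \tag{4}$$

**Step 2: the cost of one refreshment.** Let $\phi:\mathbb R^d\to[0,1]$, and let $\nu,\nu'$ have finite divergence from $\gamma$. We claim that
$$\mathbb E_\nu\log T_r\phi\ \ge\ \mathbb E_{\nu'}\log\phi-\frac{r\,\mathrm{KL}(\nu\|\gamma)+\mathrm{KL}(\nu'\|\gamma)}{1-r}. \tag{5}$$
We may assume that $\phi$ is not almost everywhere zero. Take $p=1-r$ and $q=-(1-r)/r$, so that $(1-p)/(1-q)=r^2$. Applying (F5) to $(T_r\phi)^q$ and to $\phi^p$ gives
$$\mathbb E_\nu\log T_r\phi\ge\log\|T_r\phi\|_q-\frac{\mathrm{KL}(\nu\|\gamma)}{|q|},\qquad
\log\|\phi\|_p\ge\mathbb E_{\nu'}\log\phi-\frac{\mathrm{KL}(\nu'\|\gamma)}p.$$
Joining these by (F2) proves (5).

**Step 3: detecting every step.** Let $f_j=f$ for even $j$ and $f_j=g$ for odd $j$. Define
$$S_j=\{(z,w):\operatorname{dist}(f_j(z),f_{j+1}(z\cos\theta+w\sin\theta))\le\tau\}.$$
By exchangeability, each $S_j$ has measure $a$. Let $\nu_j$ be $\gamma\otimes\gamma$ conditioned on $S_j$, and let $\tilde\nu_j$ be its image under $O$. Both have divergence $\Lambda=\log(1/a)$ from $\gamma\otimes\gamma$.

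The measures $\tilde\nu_j$ and $\nu_{j+1}$ have the same first marginal. To see this, condition $(X,X')$ on the event $\operatorname{dist}(f(X),g(X'))\le\tau$. For even $j$, both marginals equal the conditional law of $X'$. For odd $j$, both equal the conditional law of $X$.

Let $\phi_j(z,w)$ be the probability that $(X_i,V_i)\in S_i$ for all $j\le i<k$, given $(X_j,V_j)=(z,w)$. Then $\phi_{k-1}=\mathbf 1_{S_{k-1}}$, and for $j<k-1$,
$$\phi_j(z,w)=\mathbf 1_{S_j}(z,w)\,\big(T_r\phi_{j+1}(z',\cdot)\big)(w'),\qquad (z',w')=O(z,w).$$

For each $z'$, apply (5) to $\phi_{j+1}(z',\cdot)$ with $\nu=\tilde\nu_j(\cdot\mid z')$ and $\nu'=\nu_{j+1}(\cdot\mid z')$. Average over the common marginal of $z'$. By the chain rule, each averaged divergence is at most $\Lambda$, so
$$\mathbb E_{\nu_j}\log\phi_j\ge\mathbb E_{\nu_{j+1}}\log\phi_{j+1}-\frac{2\Lambda}{1-r}.$$
We have $\mathbb E_{\nu_{k-1}}\log\phi_{k-1}=0$. Hence (F5) and (4) give
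$$\log\mathbb E_{\gamma\otimes\gamma}\phi_0\ \ge\ \mathbb E_{\nu_0}\log\phi_0-\Lambda\ \ge\ -\big(4(k-1)^2+1\big)\Lambda\ \ge\ -4K^2\Lambda.$$
If all $k$ steps succeed, then $\operatorname{dist}(f(X_0),f(X_k))\le k\tau$, because $k$ is even. This proves the first bound.

**Step 4: detection rates near one.** For $a\le1/2$, the second bound follows from the first, since $\Lambda\le2\psi(a)$. For $a>1/2$, let $j$ be the largest odd integer with $j(1-a)\le1/2$ and $j\theta\le\pi/4$.

Put $Z_i=X\cos i\theta+V\sin i\theta$, so that consecutive points are at angle $\theta$. Alternating $f$ and $g$, a union bound gives
$$\mathbb P[\operatorname{dist}(f(Z_0),g(Z_j))\le j\tau]\ge1/2.$$
The first bound, at angle $j\theta$ and threshold $j\tau$, shows that the probability in the lemma is at least $2^{-4(K/j)^2}$.

Since $3j$ violates one of the two constraints on $j$, we have $K/j\le\max\{6K(1-a),\,48/\pi\}$. The second bound follows because $(1-a)^2\le\psi(a)$. ∎

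The feature dimension enters only through the next lemma. It is a simple version of the comparison inequalities of Alon and Yuster [1995].

**Lemma 3.5.** *Let $U,U'$ be i.i.d. in a $y$-dimensional normed space. For all $K,\tau\ge0$,*
$$\mathbb P[\|U-U'\|\le K\tau]\le(4K+5)^y\,\mathbb P[\|U-U'\|\le\tau].$$

*Proof.* We may assume $\tau>0$. Take a maximal set of centers with pairwise distances greater than $\tau/2$, and assign each point to a nearest center. The cells have diameter at most $\tau$. If their probabilities are $p_i$, then $\sum_ip_i^2\le\mathbb P[\|U-U'\|\le\tau]$.

When $\|U-U'\|\le K\tau$, the two centers are within $(K+1)\tau$ of each other. Comparing volumes of balls of radius $\tau/4$ shows that each center has at most $(4K+5)^y$ such partners. Now sum the inequality $p_ip_j\le(p_i^2+p_j^2)/2$ over these ordered pairs. ∎

*Proof of Theorem 3.3.* Assume $\alpha^{det}>0$. Define $f$ and $g$ by $f(X)=H(x)$ and $g(X')=H(x')$. Apply Lemma 3.4, and then apply Lemma 3.5 to $H(x_1),H(x_2)$. Since $K\le16\kappa/\pi$, we have $4K^2\le104\kappa^2$ and $4K+5\le26\kappa$. ∎

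By Jensen's inequality, (2) also holds for the average rates of an extractor with a secret random seed. Appendix A.2 extends it to anisotropic Gaussians and to mixtures.

> **Takeaway.** Under a norm threshold, each feature is worth at most $\log\kappa+O(1)$, and nonlinearity contributes one further term of order $\kappa^2$. Increasing the Lipschitz ratio of the extractor cannot lift this limit.

## 4 Comparing Feature Spaces

Theorem 3.3 raises three questions.

**Q1. What does an optimal embedding look like?**

**Q2. Can other comparison rules do more with $y$ features?**

**Q3. Can any simple comparison rule beat the growth rate $\kappa^2$?**

### 4.1 Q1. Optimal Euclidean Embeddings

Write $\mathcal E_{\rm Euc}^y$ for the exponent of Euclidean thresholds in $\mathbb R^y$. It splits into the exponent of a projection and the exponent of a hash, each with coefficient one.

**Theorem 4.1.** *For all $y\ge1$ and $0<\epsilon<a<1-\epsilon$,*
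$$\mathcal E_{\rm hash}(a+\epsilon)-y\log\frac1\epsilon\ \le\ \mathcal E^y_{\rm Euc}(a)-y\log\kappa\ \le\ \mathcal E_{\rm hash}(a-\epsilon)+110\,y\log\frac1\epsilon .$$

*Proof.* The hypothesis implies $\epsilon<1/2$.

**Lower bound.** Take an integer-valued hash $h$ with detection rate at least $a+\epsilon$ and false positive rate $\alpha_h$. Add $y$ input coordinates, and write a query as $(u,w)$ with $u\in\mathbb R^y$. For large $L$, set
$$H(u,w)=u+L\,h(w)\,e_1,\qquad \tau=\beta\sqrt{y/\epsilon}.$$
Markov's inequality gives $\mathbb P[\|u-u'\|_2>\tau]\le\epsilon$, so $\alpha^{det}\ge a$. Splitting on whether the two hashes agree, and using (F6),
$$\alpha^{fp}\le\alpha_h\Big(\frac1\kappa\sqrt{\frac e{2\epsilon}}\Big)^y+\mathbb P[\|u_1-u_2\|_2\ge L-\tau].$$
Let $L\to\infty$, and use $\sqrt{e/(2\epsilon)}\le1/\epsilon$.

**Upper bound.** If $y\ge\kappa^2$, then (2) bounds the exponent by $y\log(26\kappa)+104\,y\log(1/\epsilon)$. This suffices, because $\mathcal E_{\rm hash}\ge0$.

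Suppose $y<\kappa^2$, and take $(H,\tau)$ with $\alpha^{det}\ge a$. Since $\alpha^{fp}$ is right-continuous in $\tau$, we may assume $\tau>0$. Apply Lemma 3.1 with $\Delta=\tau\sqrt y/\epsilon$ to the law of $(H(x),H(x'))$ conditioned on detection.

The cell containing $H(x)$ is then a hash with detection rate at least $(1-\epsilon)a\ge a-\epsilon$. By Lemma 3.5, its false positive rate is at most
$$(8\sqrt y/\epsilon+5)^y\alpha^{fp}\le(13\kappa/\epsilon)^y\alpha^{fp}.$$
Hence $\log(1/\alpha^{fp})\le\mathcal E_{\rm hash}(a-\epsilon)+y\log(13\kappa/\epsilon)$. ∎

Together with Proposition 3.2, this shows that Theorem 3.3 has the optimal coefficient of $y\log\kappa$ and the optimal order in $\kappa^2$.

> **Takeaway.** A near-optimal embedding hashes the query once and then applies a linear projection within each bucket. For a fixed tolerance in the detection rate, any other encoder gains at most a constant per feature in the exponent.

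### 4.2 Q2. Fingerprints and Bilinear Forms

A *fingerprint* defense maps each query to a set of $y$ symbols from a countable alphabet. It flags a pair when the two sets share at least $j$ symbols. This is the rule used by Blacklight. Tagging each symbol with its position shows that it includes Hamming thresholds on strings of length $y$. Write $\mathcal E^y_{\rm fin}$ for the exponent of this class.

**Theorem 4.2.** *For all $y\ge1$ and $a\in(0,1)$,*
$$y\Big(\frac{(1-a)^2\kappa^2}{392}-2\Big)\ \le\ \mathcal E^y_{\rm fin}(a)\ \le\ 104\,\kappa^2\Big(y\log4+\log\frac1a\Big).$$

*Proof.* Place $y$ hashes from (1), with $\eta=(1-a)/2$, on disjoint blocks of coordinates. Flag a pair when at least half of them agree. By Markov's inequality, the miss probability is at most $2\eta=1-a$. A union bound gives $\alpha^{fp}\le2^ye^{-ny/2}$, where $n=\lfloor(1-a)^2\kappa^2/196\rfloor$. This proves the lower bound.

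For the upper bound, order the alphabet. For a $j$-element set $J\subseteq\{1,\dots,y\}$, let $h_J(x)$ consist of the symbols of $H(x)$ whose ranks lie in $J$. Every detected pair satisfies $h_J(x)=h_{J'}(x')$ for some $J,J'$. So for some fixed choice of $J,J'$, this event has probability at least $4^{-y}a$.

Lemma 3.4, with the discrete metric and $\tau=0$, gives
$$\mathbb P[h_J(x_1)=h_J(x_2)]\ge(4^{-y}a)^{104\kappa^2}.$$
Every such pair is flagged. ∎

Real features can recover most of this gain if the norm is replaced by an indefinite form. We use the familiar encoding of OR by products and of AND by sums of squares. See Göös et al. [2025] for related sign-rank constructions.

**Proposition 4.3.** *Let $y\ge9$ and $a\in(0,1)$. There are an extractor $H$ into $\mathbb R^y$ and a symmetric matrix $B$ such that the rule $H(x)^\top BH(x')\le0$ has $\alpha^{det}\ge a$ and*
$$\log(1/\alpha^{fp})\ \ge\ \frac{(1-a)^2}{300}\,\kappa^2\,y\,e^{-4\sqrt{\log y}}-y.$$

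*Proof.* Put $\ell=\sqrt{\log y}$, $b=\lceil\ell\rceil$ and $m=\lfloor y/3^b\rfloor$. For $y\ge9$ we have $3^b\le y$, so $m\ge y3^{-\ell}/6$.

Take integer-valued hashes $h_{ij}$ from (1), for $i\le m$ and $j\le b$, on disjoint blocks and with $\eta=(1-a)e^{-\ell}$. Flag a pair when
$$\sum_{i=1}^m\prod_{j=1}^b\big(h_{ij}(x)-h_{ij}(x')\big)^2\le0.$$
The expression $(s-t)^2$ is a symmetric bilinear form in $(1,s,s^2)$ and $(1,t,t^2)$. Tensor products and direct sums therefore write the left side as a symmetric bilinear form in $m3^b\le y$ features.

A pair is flagged exactly when every group $i$ contains an agreeing hash. The miss probability is at most $m\eta^b\le1-a$. The false positive rate is at most $(be^{-n})^m$, where $n\ge\eta^2\kappa^2/49-1$. The claim follows because $m(1+\log b)\le y$ and $2+\log3\le4$. ∎

> **Takeaway.** At a fixed detection rate and for large $y$ and $\kappa$, a norm threshold needs $\Theta(y\kappa^2/\log\kappa)$ coordinates to match a fingerprint of $y$ hashes. This compares numbers of features, not bits of storage. Real coordinates have room for the same information, but a norm threshold cannot use it.

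### 4.3 Q3. Arbitrary Comparison Rules

The gains above suggest trying more elaborate rules, such as a small network that takes two feature vectors as input. Define the *VC dimension of a defense* $R$ as that of its family of sections $R_x=\{z:(x,z)\in R\}$.

This dimension is bounded by the comparison rule alone, whatever the extractors are. It is at most $1$ for exact matching, and at most $y+1$ for a thresholded bilinear form on $\mathbb R^y$. It is $O(yT)$ for a rule that uses $T$ arithmetic operations and comparisons [Goldberg and Jerrum, 1995].

**Theorem 4.4.** *Let $v\ge1$ and $a\in(0,1]$. Against the rescaled attack, every defense of VC dimension at most $v$ with $\alpha^{det}\ge a$ satisfies*
$$\log\frac1{\alpha^{fp}}\ \le\ \frac Ca\,v^2\kappa^2\log\frac{2v\kappa}a .$$

Rescaling is necessary here, since for large $d$ a plain attack query can be recognized from its length alone.

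The proof is in Appendix A.3. It regards the defense as a way of choosing, from $x$, a small set that is likely to contain $x'$. We replace this choice by one made from a slightly noisy copy of $x$ and a short hint. The noise removes a fixed fraction of the information that the choice carries about $x$, and the VC dimension bounds the length of the hint. After enough repetitions the choice carries little information, so the chosen sets cannot all be very small.

> **Takeaway.** Up to a logarithm, quadratic growth in $\kappa$ is the limit for every comparison rule of bounded VC dimension. For a fixed rule, no extractor and no input dimension can improve on it.

## 5 Conclusion

We determined how the trade-off of a stateful defense depends on the number of features when the extractor is unrestricted. Under a norm threshold, the contributions of dimension and hashing add. Under fingerprint overlap, they multiply. No rule of bounded VC dimension improves the quadratic dependence on $\kappa$ by more than a logarithm.

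These are scaling laws for pairwise detection of Gaussian queries, and the constants are too large to calibrate a deployed system. We also have not determined the optimal dependence on $v$ in Theorem 4.4. For large $\kappa$, our constructions give $v^{1-o(1)}\kappa^2$, while the upper bound is $\tilde O(v^2\kappa^2)$.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.1

Take a Poisson process of unit intensity on $\mathbb R^n\times[0,\infty)$, and read its points as centers with arrival times. Assign each $z\in\mathbb R^n$ to the earliest center within distance $\Delta$. Almost surely, this is a countable Borel partition with cells of diameter at most $2\Delta$.

Let $B,B'$ be the balls of radius $\Delta$ around fixed points $z,z'$. The points are separated exactly when the earliest center in $B\cup B'$ lies in $B\triangle B'$. Writing $\omega_n$ for the volume of the unit ball, this has probability
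$$\frac{|B\triangle B'|}{|B\cup B'|}\le\frac{2\omega_{n-1}}{\omega_n}\cdot\frac{\|z-z'\|_2}\Delta\le\frac{\sqrt n\,\|z-z'\|_2}\Delta .$$
The last step uses $\omega_0/\omega_1=1/2$, and $\omega_{n-1}/\omega_n\le\sqrt{(n+1)/(2\pi)}\le\sqrt n/2$ for $n\ge2$. Average over $(Z,Z')$, and fix a partition that does at least as well as the average. ∎

### A.2 Other Natural Distributions

For the plain attack, (2) also holds when natural queries have law $\mathcal N(m,\Sigma)$ with $0\prec\Sigma\preceq\sigma^2I_d$. In an eigenbasis of $\Sigma$, the $i$-th standardized coordinates form a pair at some angle $\theta_i\in[\theta,\pi/2)$.

Let $k_i\le k$ be the least even integer with $k_i\theta_i\ge2\pi/3$. Then $k_i\theta_i\le4\pi/3$, so $\cos k_i\theta_i\le-1/2$. Step 1 of Lemma 3.4 gives a root $r_i\le r$, where now $r=1-1/(2(k-1))$.

In coordinate $i$, use the parameter $r_i$ for the first $k_i-1$ refreshments, and use $0$ afterwards. The endpoints $X_0,X_k$ are again independent. Each refreshment operator has the form $T_rP$, where $P$ is a Markov operator preserving $\gamma$. Jensen's inequality gives $\|P\phi\|_p\ge\|\phi\|_p$ for $0<p<1$, so (5) holds for these operators. Step 3 and Lemma 3.5 are unchanged.

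Now take a mixture of $N$ such Gaussians, with weights $w_i$ and componentwise detection rates $a_i$. Counting only pairs from the same component, and using the Cauchy–Schwarz and Jensen inequalities, we get
$$\alpha^{fp}\ge(26\kappa)^{-y}\sum_iw_i^2a_i^{104\kappa^2}\ge N^{-1}(26\kappa)^{-y}\big(\alpha^{det}\big)^{104\kappa^2}.$$

### A.3 Proof of Theorem 4.4

Normalize $\sigma=1$, so that the attack pair is $(X,X')$. Write $\alpha=\alpha^{fp}$. We have $\alpha>0$, since the law of $(X,X')$ has a density with respect to $\gamma\otimes\gamma$. For a Borel set $F$, put
$$u_F=T_{\cos\theta}\mathbf 1_F,\qquad\text{so that}\qquad u_F(X)=\mathbb P[X'\in F\mid X].$$

**Reduction to a finite family.** By Markov's inequality, $\gamma(R_X)>4\alpha/a$ has probability at most $a/4$. Therefore $\mathbb E\sup_Fu_F(X)\ge3a/4$, where $F$ ranges over the sections of measure at most $4\alpha/a$.

The functions $u_F$ are continuous, so a countable subfamily has the same pointwise supremum. By monotone convergence, there is a finite family $\mathcal F$ of VC dimension at most $v$ such that
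$$\max_{F\in\mathcal F}\gamma(F)\le4\alpha/a,\qquad \mathbb E\max_{F\in\mathcal F}u_F(X)\ge a/2. \tag{6}$$

A *selector* is a random member $\mathbf F$ of $\mathcal F$, jointly distributed with $X\sim\gamma$. Its *value* is $\mathbb E\,u_{\mathbf F}(X)$, and its *cost* is $I(\mathbf F;X)$. By (6), some selector has value at least $a/2$ and finite cost. Put
$$s=\frac{\sin^2\theta}{4v}\ge\frac1{8v\kappa^2}.$$

**Lemma A.1.** *Let $0<\epsilon\le1$. A selector of cost at most $B$ can be replaced by one of cost at most $(1-s)B+v\log(30/\epsilon)$, with a loss in value of at most $20\epsilon^{1/4}$.*

*Proof.* Let $W=\sqrt{1-s}\,X+\sqrt s\,G$, with $G$ independent of everything else. Let $\mu_w$ be the law of $X'$ given $W=w$.

**A moment bound.** Given $W=w$, the vectors $X$ and $X'$ are isotropic Gaussians with coordinate variances $s$ and $s\cos^2\theta+\sin^2\theta$. Their coordinatewise correlation $r$ satisfies
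$$r^2=\frac{s\cos^2\theta}{s\cos^2\theta+\sin^2\theta}\le\frac1{4v}.$$
Standardize both vectors, and apply (F1) to $\mathbf 1_F-\mathbf 1_{F'}$ with $q=4v$. This gives
$$\mathbb E\big[|u_F(X)-u_{F'}(X)|^{4v}\mid W=w\big]^{1/(4v)}\le\mu_w(F\triangle F')^{1/2}. \tag{7}$$

**Chaining.** For $i\ge0$, put $\epsilon_i=16^{-i}\epsilon$. Let $\mathcal N_i$ be a maximal $\epsilon_i$-separated subfamily of $\mathcal F$ in the distance $\mu_w(F\triangle F')$. By (F4), $|\mathcal N_i|\le(30/\epsilon_i)^v$. Give each member of $\mathcal N_{i+1}$ a parent in $\mathcal N_i$ at distance at most $\epsilon_i$.

Since $\mathcal F$ is finite, there is a first level at which every $F\in\mathcal F$ is at distance zero from a member of the net. Following parents from that member assigns to $F$ a root $Q_w(F)\in\mathcal N_0$. We make all choices greedily in a fixed order, so they are measurable in $w$.

Bounding a maximum by an $\ell_{4v}$ norm and using (7), we obtain
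$$\mathbb E\Big[\max_{F\in\mathcal N_{i+1}}|u_F(X)-u_{\operatorname{parent}(F)}(X)|\ \Big|\ W=w\Big]\le\Big(\frac{30}{\epsilon_{i+1}}\Big)^{1/4}\epsilon_i^{1/2}\le5\cdot2^{-i}\epsilon^{1/4}.$$
Summing over $i$ and averaging over $w$ gives
$$\mathbb E\max_{F\in\mathcal F}|u_F(X)-u_{Q_W(F)}(X)|\le10\epsilon^{1/4}. \tag{8}$$

**Resampling.** Let $Q=Q_W(\mathbf F)$. Draw $\mathbf F'$ from the conditional law of $\mathbf F$ given $(W,Q)$, conditionally independently of $(X,\mathbf F)$. Almost surely $\mathbf F'$ and $\mathbf F$ have the same root. By (8), their values differ by at most $20\epsilon^{1/4}$.

The triples $(\mathbf F',W,Q)$ and $(\mathbf F,W,Q)$ have the same law. Given $W$, the root $Q$ takes at most $(30/\epsilon)^v$ values. Data processing and the chain rule therefore give
$$I(\mathbf F';X)\le I(\mathbf F';W,Q)=I(\mathbf F;W,Q)\le I(\mathbf F;W)+v\log(30/\epsilon).$$
Finally, $I(\mathbf F;W)\le(1-s)B$ by (F3). ∎

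**Iteration.** Put $z=\log(80/(as))$, and for $j\ge0$ define
$$B_j=\frac vs\big(\log30+4+4z+4js\big).$$
For $j\ge1$, apply Lemma A.1 with $\epsilon=e^{-4(z+js)}$ to a selector of cost at most $B_j$. The new cost is at most
$$(1-s)B_j+v(\log30+4z+4js)=B_j-4v=B_{j-1},$$
and the loss in value is at most $20e^{-z-js}$.

The initial selector has cost at most $B_j$ for some $j$. Descending from that index to $0$ loses a total value of at most
$$20e^{-z}\sum_{j\ge1}e^{-js}\le\frac{20e^{-z}}s=\frac a4.$$
We obtain a selector $\mathbf F$ of value at least $a/4$ and cost at most $B_0$.

**From low cost to false positives.** We may assume $4\alpha/a<1$, since otherwise the theorem is immediate. Generate $X'$ from $X$ using fresh noise.

The event $\{X'\in\mathbf F\}$ has probability at least $a/4$. If $X'$ and $\mathbf F$ were independent, then by (6) it would have probability at most $4\alpha/a$. Data processing, applied to the indicator of this event, gives
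$$B_0\ge I(\mathbf F;X')\ge\frac a4\log\frac a{4\alpha}-\log2.$$
Since $1/s\le8v\kappa^2$, we conclude that
$$\log\frac1\alpha\le\log\frac4a+\frac4a(B_0+\log2)\le\frac Ca\,v^2\kappa^2\log\frac{2v\kappa}a.\qquad∎$$
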